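# A Trichotomy for Exact Mixed-Integer Reductions of Bounded Disjoint Polynomial Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disjoint bilinear program can be rewritten as a mixed-integer linear program (MILP). We determine how far this phenomenon extends. Fix any finite set $\Gamma$ of piecewise polynomial terms with rational data and polyhedral pieces. Consider minimizing an affine function plus positively weighted terms from $\Gamma$ over bounded, linearly constrained variables. The variables are split into blocks, and no constraint or boundary between pieces involves two blocks. Call a reformulation *exact* if it preserves the optimal value and the set of optimal solutions. We prove that exactly one of three cases holds. (I) Every such program has an exact rational MILP reformulation of polynomial size. (II) Some program has no exact rational MILP reformulation of any size, but every program has an exact mixed-binary convex reformulation of polynomial size. (III) Some program has no exact mixed-integer convex reformulation of any size, and the decision problem is complete for the existential theory of the reals. An explicit test on the derivatives of the terms tells the cases apart. Besides concavity and convexity, it involves the sign of the fourth derivative.

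**Keywords:** Bilinear programming · Polynomial optimization · Mixed-integer reformulation · Existential theory of the reals

## 1 Introduction

We study programs of the form

$$
\begin{aligned}
\min_{\mathbf x=(\mathbf x^1,\dots,\mathbf x^r)}\quad & f(\mathbf x)=\ell(\mathbf x)+\sum_k w_k f_k(\mathbf x_{I_k})\\
\text{s.t.}\quad & \mathbf x^j\in\mathcal X_j,\qquad j=1,\dots,r.
\end{aligned}\tag{1}
$$

Each *block* $\mathbf x^j$ has its own feasible set $\mathcal X_j$, given by rational linear inequalities that include finite bounds on all variables. Some variables may be required to be binary. The function $\ell$ is rational and affine, and the weights $w_k$ are positive rationals. Each $f_k$ belongs to a fixed finite set $\Gamma$ of piecewise polynomial *terms* and is applied to a tuple $I_k$ of variables. We call $\Gamma$ a *language* and (1) a *$\Gamma$-program*.

With two blocks and the single term $xy$, (1) is a bounded disjointly constrained bilinear program (DBLP). Jeong, Sanner and Kumar [7] reduce a DBLP to a MILP by eliminating one block symbolically. They propose multilinear programs as the next target, and they hope that other problems can likewise be transformed for existing solvers. This raises the question of which objectives admit an exact reduction at all.

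Earlier work treats several individual languages. Concave functions attain their minima at vertices [6]. Quadratic programming is in NP [14], also with integer variables [5], and reduces to MILP through its optimality conditions [15]. Cubic problems can have irrational solutions [3]. Even so, Ahmadi and Zhang [2] showed that the second-order stationary points of a cubic form a convex set that can be found by semidefinite programming. Classifications are known for nonlinear *constraints* [4, 10]. In particular, Miltzow and Schmiermann [10] showed that addition and one well-behaved curved equation give hardness for $\exists\mathbb R$, the class of problems reducible to the existential theory of the reals. In (1), however, all constraints are linear.

In this work, we classify *every* finite language. We first set aside each block in which all polynomial pieces are concave, and group the remaining blocks by interaction. Then:

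- Exact rational MILP reformulations always exist if and only if every group is quadratic.
- Exact mixed-integer convex reformulations always exist if and only if every group is convex or has nonpositive fourth derivatives along all lines.
- All other languages give $\exists\mathbb R$-complete problems.

Whenever a language admits one of these reformulations, it can be built in polynomial time. To our knowledge, the classification is new even for a single block.

The MILP construction assembles the known ideas above. The main new ingredients are an exact convex relaxation under the fourth-derivative condition (Proposition 1), which extends the convexity phenomenon of [2] beyond cubics, and a construction showing that there are no other ways to avoid $\exists\mathbb R$-hardness (Proposition 4).

## 2 Three Kinds of Programs: A Worked Example

*Example 1.* We add convex terms to a DBLP with blocks $x$ and $y$.

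First add $y^2$, and minimize $y^2-xy$ over $[0,1]^2$. The objective is still linear in $x$, so $x$ can be replaced by one of its bounds, as in [7]. The stationarity condition for $y$ is linear. The optimal value is the rational number $-1/4$.

Next add $x^4$ instead, and minimize $x^4-xy$ over $[0,1]^2$. Now $y$ can be replaced by a bound, which leaves a convex problem. The optimal value $-\frac34\,4^{-1/3}$ is irrational, so no rational MILP attains it.

Finally, allow both terms. For $\mathbf x,\mathbf y\in[-2,2]^2$ we have

$$
\tfrac23(x_1^4+x_2^4)+\tfrac16\big((x_1+x_2)^4+(x_1-x_2)^4\big)-4\mathbf x^\top\mathbf y+2\|\mathbf y\|^2+1
=(\|\mathbf x\|^2-1)^2+2\|\mathbf x-\mathbf y\|^2 .
$$

The optimal set is a circle, which is not a countable union of convex sets. It therefore cannot be a projection of the optimal set of a mixed-integer convex program. We will see that no circle can arise if $x^4$ is replaced by the two terms $x^2$ and $-x^4$.

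## 3 Languages in Case Representation

### 3.1 Terms and Reformulations

Following [7], we write a term in case form,

$$
\begin{cases}\phi_1:&p_1\\ \ \vdots&\ \vdots\\ \phi_m:&p_m.\end{cases}
$$

Each argument of the term is assigned to a block. The *pieces* $p_i$ are rational polynomials. Each *cell* $\phi_i$ is a conjunction of non-strict rational linear inequalities, and each inequality involves arguments of one block only. Cells are full-dimensional and have disjoint interiors. The term equals the smallest applicable piece, or $\infty$ if none applies. A polynomial is a term with one cell.

In (1), $I_k$ lists distinct variables from the blocks that $f_k$ prescribes. By adding variables and equations within blocks, we may also use any rational affine function of a block as an argument for that block. The objective is lower semicontinuous, so a finite optimal value is attained.

An *exact reformulation* of (1) is a problem in $\mathbf x$ and further variables that has the same optimal value, and whose optimal set projects onto that of (1). Value $\infty$ means infeasibility. A *mixed-integer convex program* (MICP) minimizes a linear function over a convex set, with some variables required to be integers.

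### 3.2 The Three Classes

Write $D^ip(a)[h_1,\dots,h_i]$ for the $i$th derivative of $p$ at $a$ as a multilinear form. We abbreviate $D^ip(a)[h,\dots,h]$ to $D^ip(a)[h]$. In the following definitions, $p$ ranges over all pieces of $\Gamma$, and $a$ ranges over the cell of $p$.

A block is *passive* if $D^2p(a)[h]\le0$ for all $p$, all $a$, and all $h$ supported on the arguments of that block. Otherwise it is *active*.

Two active blocks are *adjacent* if some piece has a mixed second partial derivative, with one argument from each block, that is not identically zero. A *component* is a connected component of this graph on the active blocks. We call a component $C$

- *quadratic* if $D^3p(a)[h]=0$,
- *convex* if $D^2p(a)[h]\ge0$,
- *4-concave* if $D^4p(a)[h]\le0$,

in each case for all $p$, all $a$, and all $h$ supported on the blocks of $C$. Quadratic components are 4-concave.

The language is in **class I** if all its components are quadratic. It is in **class II** if it is not in class I and each component is convex or 4-concave. Otherwise it is in **class III**. These are first-order conditions over the reals, so the class of $\Gamma$ is decidable.

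**Theorem 1.** *Let $\Gamma$ be a finite language as in Section 3.1.*

1. *In class I, an exact rational MILP reformulation of any $\Gamma$-program can be constructed in polynomial time.*
2. *In class II, an exact mixed-binary convex reformulation can be constructed in polynomial time. It uses rational linear constraints, semidefinite constraints, and copies of one compact convex set that depends only on $\Gamma$. Some $\Gamma$-program has an irrational optimal value, and hence no exact rational MILP reformulation.*
3. *In class III, some $\Gamma$-program has no exact MICP reformulation, even with real data and unbounded integer variables. Deciding whether a $\Gamma$-program has optimal value at most $0$ is $\exists\mathbb R$-complete.*

*The negative statements hold already for programs without binary variables.*

Throughout, $\nu\ge1$ bounds the arity of the terms and $d\ge2$ bounds the degree of the pieces.

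## 4 Exact Reductions for Classes I and II

We describe the optimal set by exponentially many linear or convex systems and merge them with binary variables.

### 4.1 Merging Cases and Eliminating Passive Blocks

The first lemma combines the standard encoding of circuits with McCormick's inequalities [9].

**Lemma 1.** *Suppose that a polynomial-time algorithm maps an instance and a bit string $\beta$ of polynomial length to a rational system $A_\beta w\le b_\beta$, in variables $w$ that do not depend on $\beta$. Given a rational $U>0$, one can construct in polynomial time a mixed-binary linear system whose solutions project onto*
$$\bigcup_\beta\{w: A_\beta w\le b_\beta,\ \|w\|_\infty\le U\}.$$

*Proof.* Clear denominators, write each coefficient as a difference of nonnegative integers, and pad to a fixed number of rows and bits. These bits are the outputs of a Boolean circuit in $\beta$ that can be constructed in polynomial time.

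Introduce a binary variable for each input and gate. Encode NOT by $c=1-a$, and AND by $c\le a$, $c\le b$, $c\ge a+b-1$. The system is now linear in the output bits $c$ and the products $cw_i$. Impose $\|w\|_\infty\le U$, and replace each product by a variable $\pi$ with $|\pi|\le Uc$ and $|\pi-w_i|\le U(1-c)$. ∎

A *selection* $\sigma$ fixes the binary variables of (1) and chooses a piece for each summand. The constraints and the chosen cells define a product of polytopes $P=P_1\times\dots\times P_r$. The chosen pieces define a polynomial $f_\sigma$ with $f_\sigma\ge f$ on $P$. Every feasible point of finite cost lies in $P$ for some selection with $f_\sigma=f$ at that point.

Write $\mathbf x=(u,v)$, where $u$ collects the active blocks and $v$ the passive ones. Let $G(v)$ be the product, over passive $j$, of the smallest face of $P_j$ containing $v^j$.

**Lemma 2.** *If $(u,\bar v)$ minimizes $f_\sigma$ over $P$, then so does $(u,v)$ for every $v\in G(\bar v)$.*

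*Proof.* A concave function that attains its minimum in the relative interior of a face is constant on that face. Apply this to one passive block at a time. ∎

### 4.2 Hidden Convexity of 4-Concave Sums

Let $g(u)=\sum_k g_k(u_{I_k})$ be a sum of polynomials, with $u\in\mathbb R^n$. Let $S_k$ be compact convex sets such that $D^4g_k(y)[h]\le0$ for all $y\in S_k$ and all $h$. Let $A\subseteq\mathbb R^n$ be an affine subspace with direction space $L$. A point $u\in A$ is a *second-order point* if $Dg(u)[h]=0$ and $D^2g(u)[h]\ge0$ for all $h\in L$.

Moment relaxations of these conditions appear in [2, 11]. We use one with a separate distribution for each summand. A *relaxed second-order point* consists of

- a point $u\in A$ and a matrix $V\succeq0$ with column space in $L$, and
- finitely supported random vectors $Y_k\in S_k$ with mean $u_{I_k}$ and covariance $V_{I_k,I_k}$,

such that, for all $a\in A$,

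$$
\lambda(a):=\sum_k\mathbb E\,Dg_k(Y_k)[Y_k-a_{I_k}]=0,\qquad
q(a):=\sum_k\mathbb E\,D^2g_k(Y_k)[Y_k-a_{I_k}]\ge0. \tag{2}
$$

The $Y_k$ need not be marginals of a common random point of $\mathbb R^n$. A second-order point with all $u_{I_k}\in S_k$ gives a relaxed one, using $V=0$ and point masses. The next result is the converse.

**Proposition 1.** *In every relaxed second-order point, $u$ is a second-order point and $\sum_k\mathbb E\,g_k(Y_k)=g(u)$.*

*Proof.* We show that $V$ can be halved without changing $u$ or the value $\sum_k\mathbb E\,g_k(Y_k)$.

Write $V=\sum_{i=1}^n b_ib_i^\top$ with $b_i\in L$, and draw $B$ uniformly from the list of points $u\pm\sqrt n\,b_i$. Then $B\in A$ has mean $u$ and covariance $V$. Let $Y_k'$ be an independent copy of $Y_k$, and take $B$ independent of both. In the expectation of an expression in $Y_k,Y_k'$ of degree at most two in $Y_k'$, we may replace $Y_k'$ by $B_{I_k}$.

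*Step 1: each summand is cubic between support points.* Put $h_k=Y_k'-Y_k$ and $\varphi_k(s)=g_k(Y_k+sh_k)$. By (2) and symmetry,

$$
\sum_k\mathbb E\varphi_k'(0)=\sum_k\mathbb E\varphi_k'(1)=0,\qquad
\sum_k\mathbb E\varphi_k''(0)=\sum_k\mathbb E\varphi_k''(1)=\mathbb E\,q(B). \tag{3}
$$

The trapezoidal rule with remainder gives

$$
\varphi_k'(1)-\varphi_k'(0)-\tfrac12\big(\varphi_k''(0)+\varphi_k''(1)\big)
=-\tfrac12\int_0^1s(1-s)\,\varphi_k''''(s)\,ds\ \ge 0 .
$$

After we take expectations and sum over $k$, the left side becomes $-\mathbb E\,q(B)\le0$. Hence, with probability one, $q(B)=0$ and $\varphi_k''''\equiv0$ for all $k$.

Let $H$ be the quadratic form that is the degree-two part of $q$. Since $q$ is nonnegative on $A$ and vanishes at $B$,

$$
q(a)=H[a-B]\qquad\text{for all }a\in A. \tag{4}
$$

At each point $y$ of the segment $[Y_k,Y_k']$, the nonpositive quartic form $h\mapsto D^4g_k(y)[h]$ attains its maximum at $h_k$. The first- and second-order conditions for this maximum give, for every vector $e$,

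$$
D^4g_k(y)[h_k,h_k,h_k,e]=0,\qquad D^4g_k(y)[h_k,h_k,e,e]\le0 .
$$

So along the segment, $Dg_k(\cdot)[e]$ has degree at most two and $D^2g_k(\cdot)[e]$ is concave.

*Step 2: passing to midpoints.* Let $Z_k=(Y_k+Y_k')/2\in S_k$. It has mean $u_{I_k}$ and covariance $\frac12V_{I_k,I_k}$. Every polynomial $\psi$ of degree at most three satisfies

$$
\psi(\tfrac12)=\tfrac12\big(\psi(0)+\psi(1)\big)+\tfrac18\big(\psi'(0)-\psi'(1)\big). \tag{5}
$$

Applying this to $\varphi_k$ and using (3) gives $\sum_k\mathbb E\,g_k(Z_k)=\sum_k\mathbb E\,g_k(Y_k)$.

Let $\lambda^+$ and $q^+$ be the functions (2) for the $Z_k$, and fix $a\in A$. Concavity along the segment and symmetry give

$$
q^+(a)\ge\sum_k\mathbb E\,D^2g_k(Y_k)[Z_k-a_{I_k}]=\tfrac14\,\mathbb E\,q(2a-B)\ge0 .
$$

Next put $\psi_k(s)=Dg_k(Y_k+sh_k)[Z_k-a_{I_k}]$, which has degree at most two. Exchanging $Y_k$ and $Y_k'$ replaces $s$ by $1-s$. Moreover,

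$$
\psi_k'(0)=\tfrac12\Big(D^2g_k(Y_k)[Y_k'-a_{I_k}]-D^2g_k(Y_k)[Y_k-a_{I_k}]\Big).
$$

Therefore (5), (2) and (4) give

$$
\lambda^+(a)=\sum_k\mathbb E\psi_k(0)+\tfrac14\sum_k\mathbb E\psi_k'(0)
=\tfrac12\lambda(2a-u)+\tfrac18\big(\mathbb E\,H[B-a]-q(a)\big)=0 .
$$

Thus $u$, $V/2$ and the $Z_k$ form a relaxed second-order point with the same value.

*Step 3: the limit.* Repeat the construction. The covariances tend to zero and the supports stay in the compact sets $S_k$. Expectations of polynomials therefore converge to their values at $u_{I_k}$. In the limit, (2) says that $u$ is a second-order point, and the unchanged value equals $g(u)$. ∎

### 4.3 The Reduction

Let $\Delta$ be the standard simplex with $\nu+1$ vertices, and define

$$
\mathcal M=\operatorname{conv}\{(\omega^\alpha)_{|\alpha|\le d}:\omega\in\Delta\}.
$$

This is the convex set in Theorem 1. If $S$ is the convex hull of $\nu+1$ listed points, then $S$ is an affine image of $\Delta$. A point of $\mathcal M$ then represents a finitely supported distribution on $S$. Expectations of polynomials of degree at most $d$ are linear in that point.

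**Proposition 2.** *The reformulations in parts 1 and 2 of Theorem 1 can be constructed in polynomial time.*

*Proof.* Regard each linear summand of $\ell$ as a term with one argument. This does not change the class. A string $\beta$ encodes:

- a selection $\sigma$;
- a rational point $\bar v$ in the product of the passive polytopes;
- a set of inequalities of the active polytopes which, taken as equations, define an affine subspace $A=\prod_C A_C$;
- for each summand $k$ and each component $C$ among its arguments, a list of $\nu+1$ rational points of $P_{k,C}$.

Here $P_{k,C}$ is the polytope that the chosen cell and the variable bounds impose on the arguments from $C$. Let $S_{k,C}$ be the convex hull of the listed points. An invalid string is assigned the system $0\le-1$.

No monomial of a piece involves two components. Hence

$$
f_\sigma(u,\bar v)=g_0+\sum_C g_C(u^C),
$$

where $g_0$ is constant and $g_C$ is a sum of polynomials $g_{k,C}$, one for each summand. Each $g_{k,C}$ satisfies the derivative condition of $C$ on $S_{k,C}$.

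*The system for $\beta$.* We require $(u,v)\in P$, $u\in A$ and $v\in G(\bar v)$. The objective is $\tau=g_0+\sum_C\tau_C$. For each $C$, fix a rational point $a_C\in A_C$ and use the first of the following rules that applies.

(a) If $C$ is quadratic, require $\nabla g_C(u^C)$ to be orthogonal to the direction space of $A_C$, and put
$$\tau_C=g_C(a_C)+\tfrac12Dg_C(a_C)[u^C-a_C].$$
These constraints are linear. They imply $\tau_C=g_C(u^C)$, because every quadratic $g$ satisfies $g(u)-g(a)=\frac12(Dg(u)+Dg(a))[u-a]$.

(b) If $C$ is convex, use points of $\mathcal M$ to represent random vectors $Y_k\in S_{k,C}$. Require their means to be the corresponding subvectors of $u^C$, and put $\tau_C=\sum_k\mathbb E\,g_{k,C}(Y_k)$. Jensen's inequality gives $\tau_C\ge g_C(u^C)$.

(c) If $C$ is 4-concave, define $Y_k$ and $\tau_C$ as in (b), and require a relaxed second-order point. Proposition 1 gives $\tau_C=g_C(u^C)$.

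To express (c), introduce a symmetric matrix $X$ whose relevant submatrices equal $\mathbb E\,Y_kY_k^\top$. Require

$$
\begin{pmatrix}1&(u^C)^\top\\ u^C&X\end{pmatrix}\succeq0,
\qquad Xc=\gamma u^C\ \text{ for each defining equation }c^\top u^C=\gamma\text{ of }A_C .
$$

Then $V=X-u^C(u^C)^\top$ has the required properties. Parametrize $A_C$ as $a_C+T\xi$ with a square rational matrix $T$. The condition $\lambda\equiv0$ is linear in the moments. Also $q(a_C+T\xi)=(1,\xi)^\top R\,(1,\xi)$, where the symmetric matrix $R$ is linear in the moments. We make $R$ a variable and require $R\succeq0$.

*Soundness.* Let $f^*$ be the optimal value of (1). Every solution of the system has
$$\tau\ge f_\sigma(u,\bar v)\ge f(u,\bar v)\ge f^*.$$
In particular, there is no solution if $f^*=\infty$. If $\tau=f^*$, then $(u,\bar v)$ minimizes $f_\sigma$ over $P$, and Lemma 2 shows that $(u,v)$ is optimal for (1).

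*Completeness.* Let $(u,v)$ be optimal. Choose $\sigma$ with $(u,v)\in P$ and $f_\sigma(u,v)=f^*$. Let $\bar v$ be the average of a maximal affinely independent set of vertices of $G(v)$. It has polynomial encoding length, and $G(\bar v)=G(v)$. By Lemma 2, $(u,\bar v)$ also minimizes $f_\sigma$.

Define $A$ by the inequalities that are tight at $u$. Then $u^C$ is a local minimizer of $g_C$ on $A_C$, so it is a second-order point. By Carathéodory's theorem, we can list vertices of $P_{k,C}$ so that $S_{k,C}$ contains the corresponding subvector of $u$. Point masses now give a solution with $\tau=f^*$. Its entries are bounded by a number $U$ of polynomial encoding length that can be fixed in advance.

Finally, the variables, the semidefinite constraints and the constraints involving $\mathcal M$ do not depend on $\beta$. Only the linear constraints do, and Lemma 1 merges them. In class I only rule (a) is used, so the result is a MILP. ∎

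If all blocks are passive, the proof uses the objective only to evaluate it at $\bar v$. It therefore also covers explicitly given bounded multilinear programs in which the number of blocks is part of the input.

## 5 Limits of Exact Reduction

Fix a component $C$, and take one scalar variable $t_j$ in each block $j\in C$. For a direction $h$ supported on $C$, let $t\circ h$ be obtained by multiplying the block-$j$ part of $h$ by $t_j$.

Consider the polynomials $p(a+t\circ h)$, where $p$ is a piece, $a$ and $h$ are rational, and $a+t\circ h$ is interior to the cell of $p$ for all $t\in[-2,2]^C$. Let $\mathcal K$ consist of their nonnegative rational combinations plus rational affine functions. Every member of $\mathcal K$ is the objective of a $\Gamma$-program on this cube.

Any strict derivative inequality that holds somewhere on a cell also holds at a rational interior point, in an arbitrarily short rational direction. In particular, since each $j\in C$ is active, $\mathcal K$ contains a polynomial in $t_j$ alone with positive second derivative at $0$.

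### 5.1 Irrational Optimal Values

The *height* $\operatorname{ht}(a/b)$ of a reduced fraction is $\max(|a|,|b|)$. We use the standard fact that a rational function $F$ over $\mathbb Q$ of degree $e\ge1$ satisfies $\operatorname{ht}(F(s))\ge c\,\operatorname{ht}(s)^e$ for some $c>0$ and all rational $s$ in its domain [13, Theorem 3.11].

**Lemma 3.** *Let $G\in\mathbb Q(s)$ be finite and strictly convex on a nondegenerate compact interval $I$. If $G$ is not a polynomial of degree at most two, then $\min_{s\in I}(G(s)-\gamma s)$ is irrational for some rational $\gamma$.*

*Proof.* For $\gamma$ in the open interval $J=G'(\operatorname{int}I)$, the minimum is attained where $G'(s)=\gamma$. It equals $E(s)$, where $E=G-sG'$.

The derivation $\partial=(G'')^{-1}\,d/ds$ preserves the field $\mathbb Q(G')$, and therefore its finite extension $\mathbb Q(G',E)$. Since $\partial E=-s$, the variable $s$ is a rational function of $G'$ and $E$ over $\mathbb Q$. If all the minima were rational, then all but finitely many rational $\gamma\in J$ would equal $G'(s)$ for a rational $s$.

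However, $G'$ has degree at least two: it is either a polynomial of such degree or has a multiple pole. So only $O(N)$ of its values at rational points have height at most $N$. The interval $J$ contains $\Omega(N^2)$ rationals of height at most $N$, a contradiction. ∎

**Proposition 3.** *If $C$ is not quadratic, some $\Gamma$-program without binary variables has an irrational optimal value.*

*Proof.* Choose a minimal set $S\subseteq C$ such that some piece has a nonzero third derivative in a direction supported on $S$. Then $\mathcal K$ contains a polynomial $F$ of degree at least three in $(t_j)_{j\in S}$. Every piece has degree at most two in the arguments from any proper subset of $S$.

If $|S|=1$, add to $F$ a large multiple of a univariate member of $\mathcal K$ with positive second derivative at $0$. We can choose the multiple so that the degree remains at least three. Lemma 3 then applies on a small rational interval.

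If $|S|\ge2$, the univariate members of $\mathcal K$ for the blocks of $S$ are quadratic, so $t_j^2\in\mathcal K$ for $j\in S$. Single out one variable, writing $t=(s,w)$ and

$$
F=\tfrac12w^\top N(s)w+b(s)^\top w+e(s),
$$

with $N(s)$ symmetric and $\deg e\le2$. For a large integer $M$ and a rational vector $c$ with $\|c\|\le1$, the polynomial $F+\frac M2\|t\|^2-c^\top w$ lies in $\mathcal K$. It is strictly convex on $[-1,1]^S$, and for each $s$ its minimizer in $w$ is interior. Eliminating $w$ leaves the strictly convex function

$$
G(s)=e(s)+\tfrac M2s^2-\tfrac12\big(c-b(s)\big)^\top\big(N(s)+MI\big)^{-1}\big(c-b(s)\big).
$$

By Lemma 3, it suffices to find $M$ and $c$ with $G'''\not\equiv0$.

Suppose there are none. The part of $G'''$ that is quadratic in $c$ shows that $(N(s)+MI)^{-1}$ has polynomial entries. Thus $\det(N(s)+MI)$ is independent of $s$ for all large integers $M$, and the eigenvalues of $N(s)$ are constant. A symmetric polynomial matrix with constant eigenvalues is bounded, so $N$ is constant. Taking $c=0$ now shows that $b^\top(N+MI)^{-1}b$ has degree at most two. Since the matrix is positive definite, $b$ is affine. Then $F$ is quadratic, a contradiction. ∎

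An attained optimal value of a rational MILP is rational, since fixing the integer variables leaves a rational linear program. This completes part 2 of Theorem 1.

### 5.2 Constructing a Circle of Minimizers

Replace each $t_j$ by a planar vector $z_j=(z_j',z_j'')$ of variables in block $j$. For a polynomial $F(t)$ of degree at most $d$, define

$$
\mathcal AF(z)=\mathbb E_e\,F\big((\langle z_j,e\rangle)_{j\in C}\big),
$$

where $e$ is uniform on the unit circle. This polynomial is unchanged when all $z_j$ undergo the same rotation or reflection. The next lemma uses the argument behind Hilbert's identities for sums of powers; see [12].

**Lemma 4.** *For $F\in\mathcal K$, the polynomial $\mathcal AF$ has rational coefficients. It is the objective of a $\Gamma$-program on any rational box in which all $\|z_j\|\le2$.*

*Proof.* Let $m(e)$ be the vector of monomials of degree at most $d$ in $e$. Its mean is rational and lies in the relative interior of $\operatorname{conv}\{m(e):\|e\|=1\}$. Rational points are dense in the circle, so the mean is a convex combination of finitely many $m(e)$ with $e$ rational. The weights solve a rational linear system of equations and inequalities, and can be chosen rational. Use this finite combination in place of $\mathbb E_e$. Each $\langle z_j,e\rangle$ involves only block $j$ and lies in $[-2,2]$. ∎

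Let $\mathcal Q$ be the convex cone generated by the quadratic forms $t\mapsto D^2p(a)[t\circ h]$, with $a$ interior to the cell of $p$ and $h$ real and supported on $C$. It contains each $t_j^2$, and it is closed under multiplying variables by real numbers.

Every member of $\mathcal Q$ is a coefficientwise limit of members of $\mathcal K$, because

$$
\frac2{\varepsilon^2}\Big(p(a+\varepsilon\,t\circ h)-p(a)-\varepsilon Dp(a)[t\circ h]\Big)\longrightarrow D^2p(a)[t\circ h]
\quad\text{as }\varepsilon\to0 .
$$

For $t_j^2$, the approximations can be chosen to depend on $t_j$ alone.

**Lemma 5.** *If $C$ is not convex, there are $\delta>0$ and a positive semidefinite form $Q$ on $\mathbb R^C$, with kernel spanned by $(1,\dots,1)$, such that $Q-\delta\|t\|^2\in\mathcal Q$.*

*Proof.* Call a set $S\subseteq C$ *good* if there is a positive semidefinite form $Q$ on $\mathbb R^S$ with two properties: its kernel is spanned by a vector without zero entries, and $Q-\delta\sum_{j\in S}t_j^2\in\mathcal Q$ for some $\delta>0$.

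Some $Q_0\in\mathcal Q$ is not positive semidefinite. Restrict it to a minimal set $S$ on which this remains true, and let $-\delta$ be its least eigenvalue there. The form $Q_0+\delta\sum_{j\in S}t_j^2$ is singular and positive semidefinite. It is positive definite on every proper coordinate subspace. Hence each nonzero kernel vector has full support, which forces the kernel to be one-dimensional. So $S$ is good.

Suppose that $S\ne C$ is good, and take adjacent blocks $i\in S$ and $l\in C\setminus S$. The cone $\mathcal Q$ contains a form $Q_1=\alpha_1t_i^2+2\alpha_2t_it_l+\alpha_3t_l^2$ with $\alpha_2\ne0$. Choose $\gamma>\max(\alpha_3,0)$ and put

$$
Q^+=Q+\eta\gamma\Big(t_l+\frac{\alpha_2}{\gamma}t_i\Big)^2
=Q+\eta Q_1+\eta(\gamma-\alpha_3)t_l^2+\eta\Big(\frac{\alpha_2^2}{\gamma}-\alpha_1\Big)t_i^2 .
$$

The first expression gives the kernel property. For small $\eta>0$, the last coefficient exceeds $-\delta$, and the second expression gives the other property. Thus $S\cup\{l\}$ is good.

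By induction $C$ is good. Rescale the variables to turn the kernel vector into $(1,\dots,1)$, and adjust $\delta$. ∎

**Proposition 4.** *Suppose that $C$ is neither convex nor 4-concave, and number the blocks so that $1\in C$. For every sufficiently small rational $\rho>0$, there is a $\Gamma$-program without binary variables that has optimal value $0$ and whose optimal set projects bijectively onto the arc*
$$\{z_1\in\mathbb R^2:\ \|z_1\|=1,\ \|z_1-(1,0)\|_\infty\le\rho\}.$$

*Proof.* Let $z^*$ be the point with every $z_j=(1,0)$, and let $W=\{z:z_1''=0\}$. We construct $F\in\mathcal K$ such that $z^*$ is a strict local minimizer of $\mathcal AF$ on $W$. By reflection symmetry, the derivatives of every averaged polynomial with respect to the $z_j''$ vanish at $z^*$.

*Step 1: curvature in the radial direction.* Choose a piece $p$, a rational interior point $a$, and a rational $h$ supported on $C$ with $D^4p(a)[h]>0$. For small rational $\varepsilon>0$, the polynomial $F_1(t)=p(a+\varepsilon\,t\circ h)$ lies in $\mathcal K$.

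Odd powers average to zero, so $\mathcal AF_1(sz^*)=R(s^2)$ for a polynomial $R$. Since $\cos^4$ has mean $3/8$,

$$
R''(1)=\frac{\varepsilon^4}{32}D^4p(a)[h]+O(\varepsilon^6).
$$

Fix $\varepsilon$ so that this is positive. Note that $\mathcal A(t_j^2)=\|z_j\|^2/2$, and put

$$
\mu_j=-\frac{\partial\mathcal AF_1}{\partial z_j'}(z^*),\qquad
E=\mathcal A\Big(F_1+\sum_j\mu_jt_j^2\Big).
$$

Then $\nabla E(z^*)=0$. Moreover, $E(sz^*)=R(s^2)+cs^2$ for a constant $c$ with $R'(1)+c=0$. Hence $D^2E(z^*)[z^*]=4R''(1)>0$.

*Step 2: curvature in the other directions.* Take $Q$ and $\delta$ from Lemma 5. We have $\mathcal AQ(z)=\frac12(Q(z')+Q(z''))$. This form has zero gradient at $z^*$. On $W$ it is positive semidefinite, with kernel spanned by $z^*$, and the Hessian of $E$ is positive on that kernel.

Therefore, for a small rational $\eta>0$, the polynomial $\mathcal AQ+\eta E$ has zero gradient at $z^*$, and its Hessian there is positive definite on $W$. We may also assume that all $\kappa_j^0:=\delta+\eta\mu_j$ are positive. With $Q'=Q-\delta\|t\|^2\in\mathcal Q$,

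$$
\mathcal AQ+\eta E=\mathcal A\Big(Q'+\eta F_1+\sum_j\kappa_j^0t_j^2\Big). \tag{6}
$$

*Step 3: realization with a rational minimizer.* Approximate $Q'$ by $\tilde Q\in\mathcal K$, and each $t_j^2$ by a univariate $s_j\in\mathcal K$. Define

$$
\kappa_j=-\frac{\partial_{z_j'}\mathcal A(\tilde Q+\eta F_1)(z^*)}{\partial_{z_j'}\mathcal As_j(z^*)},
\qquad F=\tilde Q+\eta F_1+\sum_j\kappa_js_j .
$$

The $\kappa_j$ are rational, and $\nabla\mathcal AF(z^*)=0$ exactly. As the approximations improve, the denominators tend to $1$ and $\kappa_j\to\kappa_j^0$, so $\mathcal AF$ tends to (6). For sufficiently good approximations, all $\kappa_j$ are positive, so $F\in\mathcal K$, and the Hessian on $W$ remains positive definite.

*Step 4: the optimal set.* If $z$ is close to $z^*$, a small common rotation moves it to a point of $W$ close to $z^*$. Hence $\mathcal AF(z)\ge\mathcal AF(z^*)$, with equality exactly when all $z_j$ equal the same unit vector.

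Minimize $\mathcal AF-\mathcal AF(z^*)$ over $\|z-z^*\|_\infty\le\rho$. The subtracted constant is rational, so this is a $\Gamma$-program by Lemma 4. Its auxiliary variables are affine functions of $z$, which gives the bijection. ∎

The optimal set of a MICP is a countable union of convex sets, one for each integer assignment. The same holds for its projections; see [8] for such obstructions. A nonempty convex subset of a circular arc is a single point. The program in Proposition 4 therefore has no exact MICP reformulation.

### 5.3 From Circles to Polynomial Systems

Hardness from a curved equation is the theme of [10]. For circles, the identity behind the Peaucellier linkage gives a short exact construction.

**Proposition 5.** *Let $\Gamma$ be in class III. Let $S$ be the solution set of finitely many rational polynomial equations and non-strict inequalities in a rational box. There is a $\Gamma$-program without binary variables whose objective is nonnegative and whose feasible points of cost zero project bijectively onto $S$. For quadratic systems, it can be constructed in polynomial time.*

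*Proof.* Place the variables of the system in block 1. Add a fresh copy of the program in Proposition 4, and equate its $z_1$ to a pair of affine expressions. At cost zero, this confines the pair to the arc. Using a rational rotation and scaling, we can impose a short arc around any rational point of a circle centered at the origin with rational radius.

*Inversion.* For variables $\xi,\xi'$, put $s=(25\xi+7\xi')/2$ and $s'=(25\xi-7\xi')/2$. With a new variable $h$, impose

$$
s^2+h^2=400\ \text{ near }(16,12),\qquad s'^2+h^2=225\ \text{ near }(9,12).
$$

Subtracting gives $\xi\xi'=1$. Conversely, if $\xi$ is close to $1$ and $\xi'=1/\xi$, then $h=\sqrt{400-s^2}$ is the unique solution on these arcs.

*Multiplication.* Three inversions near $1$ compute

$$
1-\xi^2=\Big(\frac12\Big(\frac1{1+\xi}+\frac1{1-\xi}\Big)\Big)^{-1}
$$

for all $\xi$ in a fixed interval around $0$. Linear rescaling gives the square of any bounded variable. The identity $4ab=(a+b)^2-(a-b)^2$ then gives products.

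We can thus introduce a variable for each monomial, after which the system is linear. All auxiliary variables are bounded and uniquely determined at cost zero. Each product needs a constant number of variables and terms. ∎

It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution in $[1/2,2]^n$ [1]. Proposition 5 reduces this problem to deciding whether a $\Gamma$-program has optimal value at most $0$. Conversely, that question is an existential sentence over the reals, with a disjunction over the pieces of each summand. This completes the proof of Theorem 1. ∎

When both signs are allowed, the classification becomes a rule about degrees.

**Corollary 1.** *Let $\Gamma$ be a finite set of polynomial terms that is closed under negation. Discard each block in which all terms are affine, and let $e$ be the largest total degree of a term in the remaining arguments. Then $\Gamma$ is in class I if $e\le2$, in class II if $e=3$, and in class III if $e\ge4$.*

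*Proof.* Because both signs occur, the passive blocks are exactly the discarded ones, and no component is convex. A component is 4-concave exactly when its fourth derivatives vanish. Each monomial involves at most one component. ∎

Without this symmetry, the degree does not determine the class, as Table 1 shows.

**Table 1.** Examples of Theorem 1. The arguments $x,y,z$ belong to different blocks, and each term is defined on the whole space.

| Language | Active blocks | Class |
|---|---|---|
| $xy,\ xyz$ | none | I |
| $-x^2y^2,\ -x^4,\ xy$ | none | I |
| $x^2y$ | $x$ | I |
| $x^4,\ xy$ | $x$ | II (convex) |
| $x^2y,\ y^2$ | $x,y$ | II (4-concave) |
| $x^2,\ -x^6,\ xy,\ y^2$ | $x,y$ | II (4-concave) |
| $x^4,\ -x^2$ | $x$ | III |
| $x^4,\ xy,\ y^2$ | $x,y$ | III |
| $x^2y^2$ | $x,y$ | III |

## 6 Conclusion and Future Work

We classified all finite languages of piecewise polynomial terms under bounded, disjoint linear constraints. Exact rational MILP reformulations exist precisely when eliminating the concave blocks leaves a quadratic problem. Convex constraints extend the range to convex and 4-concave components. Every other language encodes arbitrary bounded polynomial systems in its optimal sets.

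Our reformulations pass through Boolean circuits, and we make no claim about their practical performance. Direct formulations based on Proposition 1 would be worth testing computationally.

We have also not determined the Turing complexity of class II. Irrationality excludes exact rational MILP reformulations, but it does not exclude membership in NP. Since $\min_{0\le x\le a}(x^3-3ax)/(2a)=-\sqrt a$ for $a\ge1$, the language $\{x^3\}$ is already at least as hard as deciding whether a sum of square roots is at least a given integer.

## References

1. Abrahamsen, M., Adamaszek, A., Miltzow, T.: The art gallery problem is $\exists\mathbb R$-complete. Journal of the ACM **69**(1) (2022)
2. Ahmadi, A.A., Zhang, J.: Complexity aspects of local minima and related notions. Advances in Mathematics **397**, 108119 (2022)
3. Bienstock, D., Del Pia, A., Hildebrand, R.: Complexity, exactness, and rationality in polynomial optimization. Mathematical Programming **197**, 661–692 (2023)
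4. Bodirsky, M., Jonsson, P., von Oertzen, T.: Essential convexity and complexity of semi-algebraic constraints. Logical Methods in Computer Science **8**(4) (2012)
5. Del Pia, A., Dey, S.S., Molinaro, M.: Mixed-integer quadratic programming is in NP. Mathematical Programming **162**, 225–240 (2017)
6. Horst, R., Tuy, H.: Global Optimization: Deterministic Approaches. Springer (2013)
7. Jeong, J., Sanner, S., Kumar, A.: A mixed-integer linear programming reduction of disjoint bilinear programs via symbolic variable elimination. In: CPAIOR (2023)
8. Lubin, M., Vielma, J.P., Zadik, I.: Mixed-integer convex representability. Mathematics of Operations Research **47**(1), 720–749 (2022)
9. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Mathematical Programming **10**, 147–175 (1976)
10. Miltzow, T., Schmiermann, R.F.: On classifying continuous constraint satisfaction problems. TheoretiCS **3** (2024)
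11. Nie, J.: The hierarchy of local minimums in polynomial optimization. Mathematical Programming **151**, 555–583 (2015)
12. Reznick, B.: Sums of even powers of real linear forms. Memoirs of the American Mathematical Society **96**(463) (1992)
13. Silverman, J.H.: The Arithmetic of Dynamical Systems. Springer (2007)
14. Vavasis, S.A.: Quadratic programming is in NP. Information Processing Letters **36**(2), 73–77 (1990)
15. Xia, W., Vera, J.C., Zuluaga, L.F.: Globally solving nonconvex quadratic programs via linear integer programming techniques. INFORMS Journal on Computing **32**(1), 40–56 (2020)
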